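# Deciding Which Closed State-Based Requirement Formats Never Need Supervisor Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervisor synthesis can be skipped when a plant and its requirements are already controllable and nonblocking. Goorden et al. gave one requirement format that guarantees this for acyclic dependency graphs. This paper shows that the guarantee itself is decidable for a general class of formats. A format is a finite library of component automata and of state-based requirement templates on controllable events. Its instances may have any size and any wiring, including cyclic wiring, subject only to a layering rule. A format is closed if the system may start in any state that satisfies the invariants of the templates. For closed formats, a necessary and sufficient condition is given for all instances to be nonblocking, and deciding it is shown to be EXPTIME-complete. The question becomes undecidable if the initial state is fixed instead, and also if templates may contain requirement automata. The last proof also refutes the conjecture that it is decidable whether an automatic graph has bounded cliques.

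## 1. Introduction

Supervisory control theory (Ramadge and Wonham, 1987) derives a controllable, nonblocking, and maximally permissive supervisor from models of a plant and its requirements. For modular models this is expensive. Synthesis is NP-hard (Gohari and Wonham, 2000), and verifying nonblockingness is PSPACE-complete (Masopust, 2018).

In several industrial models, synthesis turns out to add nothing to the requirements. Goorden and Fabian (2019) and Goorden et al. (2021) therefore looked for ways of writing requirements that make this certain in advance. They showed that strongly connected components, with at most one satisfiable state-based condition per controllable event, need no synthesis if the dependency graph has no cycles or self-loops. Their case studies do contain cycles. For the production line, synthesis added nothing on the cyclic parts either, and they asked how such cases could be recognized without it.

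Any further sufficient condition would raise the same question for the models that it misses. This paper therefore takes the format as input and asks whether *every* control problem written in it is nonblocking. A format consists of component types and requirement templates, such as an interlock between two gates. It also declares which dependencies must stay off cycles. It describes infinitely many control problems, with strongly connected components of unbounded size, stacked to unbounded depth.

The paper makes three contributions. First, the formats that never need synthesis are characterized among the *closed* state-based formats. In these, the permitted initial states are described by invariants of the templates. The condition is the existence of a path in a finite graph, called the profile graph. The acyclic theorem of Goorden et al. (2021) is a special case.

Second, this condition is decided in exponential time, and the problem is shown to be EXPTIME-complete. The test is run once per library, and a positive answer covers every system assembled from it. Testing small instances is no substitute, since the smallest blocking instance can have exponentially many components.

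Third, neither assumption can be dropped. The problem is undecidable with a fixed initial state, and it is undecidable with requirement automata even when all states are initial. The latter result gives a precise sense in which state-based requirements are easier to analyze. It also disproves Conjecture 7.3 of Barceló et al. (2023) on cliques in automatic graphs, which is still listed as open in arXiv:2612.50703.

Related work is found in parameterized verification, which is undecidable in general (Apt and Kozen, 1986). Nazari and Thistle (2012) study blocking in fully connected networks. Emerson and Kahlon (2000) and Außerlechner et al. (2016) give cutoffs for temporal properties and deadlocks of fully connected guarded protocols. Attie and Emerson (1998) compose pairs of processes along arbitrary graphs and give a sufficient condition for deadlock freedom. In planning, Chen and Giménez (2010) classify the complexity of individual problems by their dependency graphs. The condition in this paper is exact and concerns all sizes and wirings at once.

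Several ingredients are borrowed. That removing components preserves runs is standard for conjunctive guards. Testing a most constrained instance goes back at least to Brightwell and Winkler (2000). The computation within one layer uses the sequential flow problem, introduced and shown decidable by Colcombet et al. (2021), in the form given by Gimbert et al. (2025). The main new step reduces unboundedly many layers to one layer that supplies its own environment.

Section 2 fixes notation and Section 3 defines formats. Section 4 presents the characterization and the algorithm, and Section 5 the undecidability results. Section 6 works out two cases, and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Automata and supervisory control

A *control problem* $(\mathcal P,\mathcal R)$ consists of plant automata and requirements. The plant automata are finite, have pairwise disjoint alphabets, and have marked states. A *state-based requirement* has the form

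$$\sigma\ \textbf{needs}\ C,$$

where $\sigma$ is a controllable event of one plant automaton and $C$ is a Boolean formula over the states of the others. An event may have several requirements.

A *state* of the control problem assigns a state to each plant automaton. It is *marked* if all these states are marked. A *move* is a transition of one automaton for which all requirements on its event hold, and a *run* is a sequence of moves. The control problem is *nonblocking from* a state if every run from that state can be extended to a marked state.

Only controllable events are restricted, so $\mathcal P\parallel\mathcal R$ is controllable. It is therefore the maximally permissive supervisor exactly when it is nonblocking from the initial state. In that case synthesis is unnecessary.

### 2.2. Sequential flows

Let $V$ be a finite set and $\mathcal A$ a finite set of matrices $V\times V\to\mathbb N\cup\{\omega\}$, where $\omega$ means unbounded. A *token flow* over $A_1\cdots A_r\in\mathcal A^+$ assigns a sequence $v_0,\dots,v_r$ in $V$ to each of finitely many tokens. In step $j$, at most $A_j(v,v')$ tokens may go from $v$ to $v'$.

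Replace all finite positive entries of the matrices by $1$. The *flow semigroup* is the closure of the resulting matrices under two operations. The first is the max-min product over $0<1<\omega$. The second applies to an idempotent $e$ and raises to $\omega$ each entry $e(v,v')=1$ for which there are $w,w'$ with $e(v,w)=e(w',v')=\omega$ and $e(w,w')=1$.

**Fact 1** (Gimbert et al., 2025, property $(\diamondsuit)$ in the proof of Lemma 14, and Theorem 16). *For $E\subseteq V\times V$, the following are equivalent.*

1. *For every $n$ there is a token flow in which, for each $(v,v')\in E$, at least $n$ tokens start at $v$ and end at $v'$.*
2. *Some element of the flow semigroup equals $\omega$ on all of $E$.*

## 3. Requirement Formats

### 3.1. Observations from models

Large models repeat a few component types and a few requirement patterns. Some patterns are one-sided: an actuator waits for a sensor or for a subordinate unit. Others are mutual: each of two gates may open only while the other is closed. A mutual pattern creates a dependency cycle, and it typically maintains an invariant, here that one of the gates is closed.

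A pattern that is nonblocking by itself may block when it is used repeatedly. Consider components that cycle through $0\to1\to2\to3\to0$, with $0$ marked. Interlock two of them as follows: entering $2$ needs the other not to be in $2$, entering $3$ needs the other not to be in $3$, and entering $0$ needs the other not to be in $1$. The pair is nonblocking from $(0,0)$. Three pairwise interlocked components can reach the deadlock $(1,2,3)$.

### 3.2. Formats and instances

**Definition 1 (Format).** A *format* consists of finitely many *types* and *templates*. The types are automata with disjoint state sets. The union of these sets is denoted by $Q$, and a set $S\subseteq Q$ of *start states* is given. A template consists of:

1. finitely many *slots*, each with a type and each declared *inner* or *outer*, with at least one inner slot;
2. state-based requirements, each restricting an event of an inner slot by a condition on the other slots;
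3. a *predicate*, which is a Boolean formula over the states of the slots.

Throughout, $k\ge1$ bounds the number of slots in a template.

**Definition 2 (Instance).** An *instance* has finitely many *components*. Each is a copy of a type, with its own events, and is placed on a *level* $1,2,\dots$. The instance also has a set of *applications*. An application assigns distinct components of the right types to the slots of a template, and imposes the requirements of that template on them. Its inner components must share a level, and its outer components must lie on strictly lower levels.

A state of the instance is *admissible* if every component is in a start state and the predicate of every application holds.

A component may occur in any number of applications. The levels express a condition on dependency cycles. Draw an edge from every inner component of an application to every other component of that application. Levels can be assigned exactly when no edge into an outer slot lies on a cycle, as is seen by ordering the strongly connected components. If all slots are inner, the wiring is arbitrary. If every template has one inner slot, the instances are those with an acyclic dependency graph.

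**Definition 3.** A format is

- *synthesis-free* if every instance is nonblocking from every admissible state;
- *coreachable* if in every instance a marked state can be reached from every admissible state;
- *closed* if $S=Q$ and the predicate of each template is preserved by the moves of that template, viewed as a control problem on its slots.

A closed format is obtained, for example, by taking $S=Q$ and letting each predicate describe the states that its template can reach in isolation.

A move of an instance is a move of each application that contains the moving component. In a closed format, moves therefore preserve admissibility. Hence *a closed format is synthesis-free if and only if it is coreachable*.

## 4. Skipping Synthesis with Profile Graphs

### 4.1. Profile graph

The *class* of a component is the state $s\in S$ in which it starts. Given components with classes and levels, the *full instance* on them has every possible application whose predicate holds when the components are in these start states. A *layer* is a set of components on one level.

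A *profile* is a map $x:S\to Q$ such that $x(s)$ has the same type as $s$. A set of components *is in profile* $x$ if each of its components of class $s$ is in state $x(s)$. The set of profiles is denoted by $X$. The *start profile* is $\iota(s)=s$, and a profile is *marked* if all its values are marked.

Given a layer in some state and a profile $y$, place below the layer $k$ components of each class, in profile $y$. A transition in the layer is *allowed over* $y$ if it is a move of the resulting full instance with two levels.

**Definition 4.** Let $Y\subseteq X$. Write $x\Rightarrow_Y x'$ if, for every $n$, the layer with $n$ components of each class can go from profile $x$ to profile $x'$ by transitions that are each allowed over some $y\in Y$.

The profile $y$ may differ from one transition to the next, and the layer need not be in a profile at intermediate steps. The relation $\Rightarrow_Y$ is reflexive and transitive, and it grows with $Y$.

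**Definition 5 (Profile graph).** A nonempty set $Y\subseteq X$ is *self-supporting* if $y\Rightarrow_Y y'$ for all $y,y'\in Y$. The *profile graph* has vertex set $X$. It has an edge from $x$ to $x'$ if

$$x\Rightarrow_Y z\Rightarrow_Y x'$$

for some self-supporting set $Y$ and some $z\in Y$.

### 4.2. Characterization

Suppose that the lower levels can be steered freely among the profiles of a self-supporting set $Y$. Then the next level can be steered among them too, and by induction so can all levels. An edge of the profile graph is executed by bringing the levels to $z$ from the bottom up, and then to $x'$ from the top down.

The next theorem states that no other mechanism is ever needed, although a particular instance may recover in a way that treats all its levels differently. It is proven in Appendix A.

**Theorem 1 (Characterization).** *A format is coreachable if and only if its profile graph has a path from $\iota$ to a marked profile. In particular, a closed format is synthesis-free if and only if such a path exists.*

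### 4.3. Decision procedure

The relation $\Rightarrow_Y$ can be computed with Fact 1. This gives the following method.

1. Start with the partition $\{X\}$. While some block $Y$ is not self-supporting, split it into its classes of mutual reachability under $\Rightarrow_Y$.
2. Construct the profile graph, using only the final blocks as self-supporting sets.
3. Search for a path from $\iota$ to a marked profile.

**Theorem 2 (Complexity).** *The method decides whether a format of size $N$ is coreachable in time $2^{\mathrm{poly}(|Q|+k)}\,\mathrm{poly}(N)$. Deciding whether a closed format is synthesis-free is EXPTIME-complete. Hardness holds with strongly connected types, trivial predicates, and at most five slots per template.*

*Moreover, there are closed formats of size polynomial in $\ell$ that have blocking instances, but none with at most $2^\ell$ components.*

Two other questions reduce to coreachability. The first concerns the common convention that the initial state is the only marked state. The second identifies formats for which the method is also exact for a fixed initial state. Appendix B proves Theorem 2 and this corollary.

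**Corollary 1.** *For a closed format, the following are decidable in exponential time.*

*(a) Whether every instance is nonblocking whenever an arbitrary admissible state is chosen as its initial and only marked state.*

*(b) Given a nominal state for each type, such that these states satisfy all predicates, whether in every instance all admissible states are reachable from the nominal state. If they are, the format is synthesis-free exactly when every instance is nonblocking from its nominal state.*

## 5. Limits of Skipping Synthesis

### 5.1. Fixed initial states

In a closed format, the predicates describe everything that needs to be known about the past. With a fixed initial state, the past can enforce a global pattern that no single template sees. Appendix C uses this to encode tilings.

**Theorem 3 (Fixed initial state).** *Without closedness, it is undecidable whether a format is synthesis-free. This holds for one strongly connected type, whose only start state is its only marked state, and one template with two inner slots and a trivial predicate.*

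Blocking instances can be enumerated, so the synthesis-free formats cannot. Thus no effective list of checkable sufficient conditions covers all formats with a fixed initial state.

### 5.2. Requirement automata

Now let a template contain a requirement automaton over the events of its inner slots. Every application receives its own copy, which is composed synchronously with the plant. A state of an instance includes the states of these copies, and is marked only if they are marked too.

**Theorem 4 (Requirement automata).** *If templates may contain requirement automata, it is undecidable whether every instance is nonblocking from every state. This holds for one single-state type with only controllable events, and one template with two inner slots.*

A graph is *automatic* if its vertices form a regular language and a finite automaton recognizes adjacency by reading two words in parallel. The proof of Theorem 4 in Appendix D also gives the following.

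**Corollary 2.** *It is undecidable whether the cliques of an automatic graph have bounded size.*

## 6. Case Studies

### 6.1. Acyclic control problems

Take a control problem that satisfies the hypotheses of Theorem 2 of Goorden et al. (2021). Make each plant automaton a type, and each requirement a template with one inner slot and a trivial predicate. Let $S=Q$. The control problem is an instance of this closed format.

Let $Y$ consist of the profiles that are constant on each type. Every event has at most one requirement, and its condition is satisfiable. Hence every transition is allowed over some $y\in Y$. The types are strongly connected, so $x\Rightarrow_Y x'$ for all profiles $x,x'$. Every type has a marked state, so an edge leads from $\iota$ to a marked profile. Theorem 1 thus yields their result.

### 6.2. A format for waterway locks

This illustrative format has three types. A gate cycles through *closed*, *opening*, *open*, and *closing*. It starts moving by controllable events and stops by uncontrollable ones. A light is *red* or *green*, and a horn is *off* or *on*. The marked states are *closed*, *red*, and *off*, and $S=Q$.

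| Inner slots | Outer slot | Requirements | Predicate |
|---|---|---|---|
| two gates | none | each starts opening only if the other is closed | at least one is closed |
| light, gate | none | turning green needs an open gate; starting to close needs a red light | green implies open |
| light | light | turning red needs the outer light red | true |
| gate | horn | starting to close needs the horn on | true |
| horn | gate | switching on needs the gate closed | true |

The format is closed. Let $z$ be the marked profile, let $z'$ differ from it by having all horns on, and put $Y=\{z,z'\}$. Horns can be switched both ways over $z$, so $Y$ is self-supporting.

From $\iota$, turn all lights red over $z$, run all gates to *closed* over $z'$, and switch the horns off. This shows $\iota\Rightarrow_Y z$. No instance needs synthesis, whatever cycles the first two templates create.

If the outer slot of the third template is made inner, two green lights can wait for each other, and the format is no longer synthesis-free.

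## 7. Conclusion

For closed state-based formats, it is decidable whether synthesis is ever needed, and the profile graph gives the exact condition. The problem is EXPTIME-complete in the size of the library. Fixing the initial state, or admitting requirement automata, makes it undecidable.

The test considers every wiring that respects the levels, so a negative answer may be caused by a wiring that an engineer would never use. Finer types can exclude some of these wirings. Other rules are not covered, such as a global ranking of components that restrict each other mutually, and decidability for that rule is left open. The method has not been implemented, and its performance on industrial libraries remains to be studied.

## Appendix A. Proof of Theorem 1

Three lemmas are needed. The first replaces all instances by one family. Let $U(m,n)$ be the full instance with $m$ levels, each having $n$ components of each class. Its start state, in which all levels are in profile $\iota$, is admissible.

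**Lemma 1.** *A format is coreachable if and only if every $U(m,n)$ has a run from its start state to a marked state.*

*Proof.* Necessity is immediate. Conversely, take an instance and an admissible state, and use that state to assign classes. For large $m$ and $n$, the instance is obtained from $U(m,n)$ by deleting applications and components. Deletion only removes requirements. Erasing the moves of the deleted components from a run of $U(m,n)$ therefore gives a run of the instance. ∎

By the same argument, a sequence of transitions as in Definition 4 for one $n$ gives such a sequence for every smaller $n$. There are finitely many triples $(x,Y,x')$. Hence there is an $n_0\ge k$ such that, for all triples, a sequence for $n=n_0$ already implies $x\Rightarrow_Y x'$.

The second lemma relates allowed transitions to moves. In a state of a full instance, a profile $y$ is *present below* level $i$ if, for every $s$, the levels below $i$ together contain at least $k$ components of class $s$ in state $y(s)$.

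**Lemma 2.** *Consider a state of a full instance and a transition of a component on level $i$.*

*(a) If the transition is a move and $y$ is present below $i$, then it is allowed over $y$, in every sublayer of level $i$ that contains the component.*

*(b) If all levels below $i$ are in profile $y$ and the transition is allowed over $y$ in the layer formed by level $i$, then it is a move.*

*Proof.* An application that restricts the transition has its inner components on level $i$ and its outer components below. Apart from this condition on levels, membership of an application in a full instance depends only on classes.

For (a), identify the lower level of the two-level instance with components that witness the presence of $y$. Every restricting application of the two-level instance becomes an application of the given instance, so its requirements hold.

For (b), a restricting application has fewer than $k$ outer components. They can be replaced by distinct components of the two-level instance with the same classes and states. Its requirements therefore hold. ∎

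The third lemma finds a level whose behavior is repeated many times above it. Consider words in which every letter has a level and a label. A word $w$ is *$p$-rich for level $i$* if it can be cut into $p$ consecutive, possibly empty, *parts* such that every label occurring in $w$ on level $i$ occurs in each part on some level above $i$. The proof uses greedy cutting, as in the arch factorization of Hébrard (1991).

**Lemma 3.** *For all $a\ge0$ and $p,\ell\ge1$ there is a number $M(a,p,\ell)\ge\ell$ with the following property. Let $L$ be a set of at least $M(a,p,\ell)$ levels whose letters in $w$ carry at most $a$ different labels. Then there are $\ell$ levels in $L$, and a factorization of $w$ into at most $p^a$ factors, such that each factor is $p$-rich for each of these levels.*

*Proof.* The proof is by induction on $a$. If $w$ has no letters on $L$, it is rich for every level of $L$. In particular, $M(0,p,\ell)=\ell$ suffices.

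For $a>0$, put $f(\ell)=M(a-1,p,\ell)$ and

$$M(a,p,\ell)=\ell+p+f^{p}(\ell),$$

where $f^p$ is the $p$-fold iterate. Let $\Gamma\ne\emptyset$ be the set of labels occurring on $L$. Let $L_0$ consist of the lowest $\ell$ levels of $L$, and put $H=L\setminus L_0$. Repeatedly cut from $w$ a shortest prefix in which every label of $\Gamma$ occurs on a level of $H$.

If $p$ prefixes can be cut, then $w$ itself is $p$-rich for all levels of $L_0$.

Otherwise $w=w_1\cdots w_r$ with $r\le p$, where $w_1,\dots,w_{r-1}$ are the prefixes and $w_r$ lacks some label of $\Gamma$ on $H$. For $j<r$, minimality shows that the label of the last letter of $w_j$ belongs to $\Gamma$ and occurs nowhere else in $w_j$ on $H$. Remove the levels of these last letters from $H$. At least $f^p(\ell)$ levels remain, and they carry at most $a-1$ labels in each $w_j$.

Apply the induction hypothesis to $w_1,\dots,w_r$ in turn, each time to the levels retained so far. After step $j$, retain $f^{p-j}(\ell)\ge\ell$ levels. This produces at most $p\cdot p^{a-1}$ factors, each rich for all levels that are finally retained. ∎

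*Proof of Theorem 1.* **Sufficiency.** Fix $m,n$ and an edge $x\Rightarrow_Y z\Rightarrow_Y x'$. By Lemma 1, it is enough to show that all levels of $U(m,n)$ can go from $x$ to $x'$. Note that the moves of a level never depend on higher levels.

The following claim is proven by induction on $j$: for all $y,y'\in Y$, the levels $1,\dots,j$ can go from profile $y$ to profile $y'$ while the other levels stand still. The case $j=0$ is empty.

Suppose that the claim holds for $j$, and that levels $1,\dots,j$ are in a common profile of $Y$. Then level $j+1$ can execute any sequence that witnesses $\Rightarrow_Y$. Before each transition, steer the lower levels to a profile of $Y$ over which it is allowed, and apply Lemma 2(b). Afterwards the lower levels can be steered to any profile of $Y$. Since $Y$ is self-supporting, the claim follows for $j+1$.

Use this procedure to bring levels $1,2,\dots,m$, in that order, from $x$ to $z$. Then bring levels $m,m-1,\dots,1$, in that order, from $z$ to $x'$. Whenever a level takes its turn, the levels below it are in profile $z$, and they are returned to $z$ afterwards.

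**Necessity.** Put

$$p=|X|,\qquad a=2^{|X|},\qquad T=p^a(p+1+pa),$$

and let $m=M(a,p,1)$ and $n=n_0|Q|^T$. Take a run of $U(m,n)$ from its start state to a marked state. Label each move with the set of profiles that are present below its level when it occurs. Lemma 3 gives a level $i$ and a factorization of the run into at most $p^a$ factors, each $p$-rich for $i$.

In every factor, select the following instants:

- the $p+1$ boundaries of its parts;
- for each part, and each label used by level $i$ in the factor, the instant just before one move in that part that has this label and a level above $i$.

At most $T$ instants are selected. By the pigeonhole principle, each class has $n_0$ components on level $i$ whose states agree at every selected instant. Let $\Lambda$ be the layer formed by these components. At each selected instant, $\Lambda$ is in a profile. The first of these profiles is $\iota$, and the last is marked.

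Fix a factor, and let it take $\Lambda$ from $x$ to $x'$. Since $p=|X|$, the layer $\Lambda$ is in the same profile $z$ at two of the $p+1$ boundaries. Let $Y$ be the set of profiles of $\Lambda$ at the selected instants between these two boundaries, inclusive.

Consider any move of $\Lambda$ in the factor, and let $Z$ be its label. A whole part lies between the two boundaries. At some selected instant in that part, a level above $i$ makes a move with label $Z$. Let $y\in Y$ be the profile of $\Lambda$ at that instant. As $n_0\ge k$, the layer $\Lambda$ itself makes $y$ present below that higher level. Hence $y\in Z$. But $Z$ is also the label of the move under consideration, so $y$ was present below level $i$ when that move occurred. By Lemma 2(a), the move is allowed over $y$.

Thus every move of $\Lambda$ in the factor is allowed over some member of $Y$. By the choice of $n_0$,

$$x\Rightarrow_Y z\Rightarrow_Y x'\qquad\text{and}\qquad z\Rightarrow_Y y\Rightarrow_Y z\quad\text{for all }y\in Y.$$

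So $Y$ is self-supporting, and the factor gives an edge from $x$ to $x'$. The successive factors give the required path. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

The first lemma supplies the subroutine of the method, and the second gives the lower bounds.

**Lemma 4.** *Given $Y$, the relation $\Rightarrow_Y$ can be computed in time $2^{\mathrm{poly}(|Q|+k)}\,\mathrm{poly}(N)$.*

*Proof.* Let $V$ consist of the pairs $(s,q)$ with $s\in S$ and $q$ of the same type. A component of class $s$ in state $q$ is a token at $(s,q)$.

Consider a transition of such a component to $q'\ne q$, as self-loops can be ignored. Let $b(v)$ be the number of *other* components of the layer at $v$, truncated at $k$. An application has at most $k$ components. So the class, the transition, and $b$ determine whether the transition is allowed over $y$. This is checked by trying at most $|V|^k$ assignments per template. A transition that is allowed for $b$ is also allowed for every smaller vector.

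For each combination that is allowed over some $y\in Y$, form a matrix with the following entries:

- at $(v,v)$, the value $b(v)$ if $b(v)<k$, and $\omega$ otherwise;
- at $((s,q),(s,q'))$, the value $1$;
- elsewhere, the value $0$.

Add the diagonal matrix with entries $\omega$. In each step of a token flow over these matrices, either no token changes position or one token takes an allowed transition. Conversely, every sequence of allowed transitions is such a token flow. Surplus tokens may be deleted. Hence $x\Rightarrow_Y x'$ is statement 1 of Fact 1 for

$$E=\{((s,x(s)),(s,x'(s))) : s\in S\}.$$

The flow semigroup has at most $3^{|V|^2}$ elements and is computed by saturation. The time bound follows from $|V|\le|Q|^2$ and $|X|\le|Q|^{|Q|}$. ∎

For the lower bounds, take an alternating Turing machine and an input on which all computations halt within space $\ell$. Write configurations as words in $\Delta^\ell$, with initial configuration $c_0$. There are two successor maps $f_0,f_1$, where letter $j$ of $f_e(c)$ is determined by letters $j-1,j,j+1$ of $c$. Extend these local rules to all words, and let halting configurations be their own successors. A word is *rejecting*, or *universal*, if one of its letters carries a control state of that kind.

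Let $G_0=\Delta^\ell$. Let $G_{i+1}$ consist of the nonrejecting words $c$ such that both successors of $c$ lie in $G_i$, or $c$ is not universal and one successor lies in $G_i$. These sets decrease, and the machine accepts if and only if $c_0\in G_i$ for all $i$.

**Lemma 5.** *A closed format with strongly connected types, trivial predicates, and at most five slots per template can be constructed in polynomial time such that:*

*(a) if $c_0\in G_m$, every instance with at most $m$ levels is nonblocking from every state;*

*(b) if $c_0\notin G_m$, some instance is blocking from some state.*

*Proof.* For $1\le j\le\ell$, the type *cell $j$* has state set $\Delta$ and a transition between any two states. Its marked state is letter $j$ of $c_0$. The type *checker* has states *free*, *half*, and *done*, of which *done* is marked. Its transitions are

$$\mathit{free}\xrightarrow{\alpha_0}\mathit{half}\xrightarrow{\alpha_1}\mathit{done},\qquad \mathit{free}\xrightarrow{\beta_0,\ \beta_1}\mathit{done},$$

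together with unrestricted returns to *free*. All events are controllable. The templates are as follows, for $e\in\{0,1\}$.

1. An inner cell and an inner checker. Every cell event needs the checker to be *free*. The events $\alpha_e,\beta_e$ need a nonrejecting letter in the cell, and $\beta_e$ also needs a nonuniversal letter.
2. An inner checker and an outer checker. The events $\alpha_e,\beta_e$ need the outer checker to be *done*.
3. An inner checker, inner cells $j-1,j,j+1$ (as far as they exist), and an outer cell $j$. The events $\alpha_e,\beta_e$ need the outer cell to hold the letter that $f_e$ computes from the inner cells.

(a) Say that levels *show* $c$ if their checkers are *done* and each of their cells holds the corresponding letter of $c$. The claim is that, for $c\in G_i$, levels $1,\dots,i$ can be made to show $c$ from any state, without moving other levels. This is trivial for $i=0$.

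Let $c\in G_{i+1}$. Free the checkers on level $i+1$ and write $c$ into its cells. If both successors lie in $G_i$, make the lower levels show $f_0(c)$ and let all checkers on level $i+1$ execute $\alpha_0$. Then do the same with $f_1(c)$ and $\alpha_1$. Otherwise $c$ is not universal and some $f_e(c)$ lies in $G_i$, and $\beta_e$ is used in the same way. Finally, make the lower levels show $c$, which is possible because $c\in G_i$. This proves the claim, and $c=c_0$ gives (a).

(b) Take $m+1$ levels, each with one checker and one cell of each type. Apply template 1 within each level, and templates 2 and 3 between consecutive levels. Start with all checkers *free*.

Whenever the checker on level $i+1$ is *done*, its cells hold a word of $G_i$. This is trivial for $i=0$. For $i>0$, the word $c$ in the cells has not changed since the checker last left *free*. The checker has since executed $\alpha_0$ and $\alpha_1$, or one $\beta_e$. At each such event the level below showed $f_e(c)$, so $f_e(c)\in G_{i-1}$ by induction. Together with template 1, this gives $c\in G_i$.

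Reaching the marked state would therefore imply $c_0\in G_m$. ∎

*Proof of Theorem 2.* Since $\Rightarrow_Y$ grows with $Y$, step 1 of the method never separates two members of a self-supporting set. It stops after fewer than $|X|$ splits, and then every block is self-supporting. Every self-supporting set lies within a block, so step 2 finds exactly the edges of the profile graph. Theorem 1 and Lemma 4 give correctness and the time bound.

Alternating polynomial space equals EXPTIME (Chandra et al., 1981), so Lemma 5 gives hardness.

For the last statement, use a deterministic machine that counts in space $O(\ell)$ and rejects after more than $2^\ell$ steps. Then $c_0\in G_{2^\ell}$, but $c_0\notin G_m$ for some $m$. An instance with at most $2^\ell$ components has at most $2^\ell$ nonempty levels, so Lemma 5 applies. ∎

*Proof of Corollary 1.* (a) The format is closed, so the property holds exactly when every move from an admissible state can be undone by a run.

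Construct a new format. For each state $h$, make a *resting* copy of its type, with $h$ as the only start state and only marked state. For each transition $h\to q$, make a *moved* copy, with only start state $q$ and only marked state $h$. Copy each template, with a trivial predicate, for every assignment of such copies to its slots that meets two conditions:

- the marked states satisfy the original predicate;
- at most one slot is moved, and its transition is a move of the template from the marked states.

An instance of the new format describes an old instance, an admissible state, and a set of moves from that state by components of which no two share an application. These moves can be executed one after another. If single moves can be undone, so can this sequence. Conversely, a single move is a special case. So the property is equivalent to coreachability of the new format.

The new format has polynomially many states, the same $k$, and at most exponentially many templates. Theorem 2 therefore gives exponential time.

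(b) Give each transition its own event, with the requirements of its old event. Reverse all transitions and mark only the nominal states. Conditions do not mention the moving component, so this reverses all runs. The property is thus coreachability of the reversed format. If it holds, the admissible states are exactly the states reachable from the nominal state, which gives the last assertion. ∎

## Appendix C. Proof of Theorem 3

It is undecidable whether a nonempty finite set of Wang tiles tiles some torus (Gurevich and Koryakov, 1972). In the format below, each component writes a row of tiles. Neighbors are kept in step by the standard device of counting modulo three.

The type has states *home*, *commit*, and *abort*. It also has *working* states $(\gamma,t,j)$, where $\gamma$ is a color, $t$ is a tile, and $j\in\mathbb Z_3$ is a *phase*. The only start state and only marked state is *home*. The transitions are:

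- $\mathit{home}\to(\gamma,t,1)$, if $\gamma$ is the left color of $t$;
- $(\gamma,t,j)\to(\gamma,t',j+1)$, if $t'$ fits to the right of $t$;
- $(\gamma,t,j)\to\mathit{commit}$, if $\gamma$ is the right color of $t$;
- from *commit* and from every working state to *abort*, and from *abort* to *home*.

Each transition has its own controllable event. After removal of unreachable states, the type is strongly connected.

The template has two inner slots, *lower* and *upper*. They *agree* if both are working, their phases are equal, and the upper tile fits on the lower tile. The requirements are as follows.

1. Leaving *home* needs the other slot not to be in *abort*.
2. Going from phase $j$ to the next working state needs the slots to agree, or the other slot to be working in phase $j+1$.
3. Entering *commit* needs the slots to agree, or the other slot to be in *commit*.
4. Entering *home* needs the other slot to be in *abort* or *home*.
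5. For the lower slot, leaving *commit* needs the upper slot not to be in *commit*.

For each application, draw an arc from its lower to its upper component. Call a directed cycle *committed* if all its components are in *commit*.

**Lemma 6.** *The marked state can be reached from a state if and only if that state has no committed cycle.*

*Proof.* By requirement 5, no component of a committed cycle can be the first to move. If there is no such cycle, abort all working components. Then abort the committed components, each after its committed upper neighbors. Now all components can go home. ∎

**Lemma 7.** *Suppose that a run from the start state brings both components of an application to commit. Then the rows that they wrote since they last left home have equal length and fit vertically.*

*Proof.* Call the components $u$ and $v$, where $u$ made its last departure from *home* first. From that moment on, $u$ is working or committed, so requirement 4 prevents $v$ from entering *home*. As $v$ leaves *home* later, it was there at that moment. Neither component aborts afterwards.

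By requirement 2 and induction, the numbers of tiles that they have written differ by at most one. Equal phases therefore mean equal numbers. The first component to commit does so while the two agree, and after that the other cannot write. Hence the rows have equal length.

For each $r$, consider the first of the two components to leave its $r$-th working state. The other is then neither ahead nor committed. So the two agree, and their $r$-th tiles fit. ∎

*Proof of Theorem 3.* If some instance is blocking, it can reach a committed cycle, by Lemma 6. The row of each committed component closes up horizontally. By Lemma 7, the rows along the cycle tile a torus.

Conversely, take a tiling of a torus, repeated if necessary so that it has at least two rows. Form a ring with one component per row. The components can write their rows column by column and then all commit. By Lemma 6, this instance is blocking.

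The format is thus synthesis-free exactly when the tiles tile no torus. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 2

Fix a deterministic Turing machine with a one-way infinite tape and configuration alphabet $\Delta$. A *row* is a nonempty word over $\Delta$ followed by an end letter $\#$. It is *initial* if it encodes the initial configuration on a blank tape of some length. A row *succeeds* another if they have equal length and it encodes the next configuration. A *session* consists of an opening bracket, one or more rows, and a closing bracket.

Each component has its own copy of these letters as events. Consider a word over the events of two components $u$ and $v$. A row $a_1\cdots a_r$ of $u$ *carries* a row $b_1\cdots b_r$ of $v$ if the latter succeeds the former and their letters occur consecutively as $a_1b_1\cdots a_rb_r$. A session of $v$ is a *child* of a session of $u$ if it lies inside that session and each of its rows is carried by a row of that session.

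Let $\mathcal L$ be the set of words that satisfy two conditions.

1. The events of each component form a sequence of sessions, at least one of which contains only initial rows.
2. Every session of the component that acts first has a child.

This language is symmetric in $u$ and $v$, and it is effectively regular. Indeed, the sessions of one component do not nest, and succession can be checked letter by letter on interleaved rows. Beyond that check, an automaton needs only finitely many flags, recording for instance whether the current session already has a child.

**Lemma 8.** *Let $n\ge2$. There is a word over $n$ components whose projection on every pair lies in $\mathcal L$ if and only if the machine runs for at least $n-1$ steps on the blank tape.*

*Proof.* Given such a word, number the components $u_1,\dots,u_n$ in the order of their first events. Choose a session $s_1$ of $u_1$ that contains only initial rows. By condition 2, choose successively a session $s_{i+1}$ of $u_{i+1}$ that is a child of $s_i$.

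Any row of $s_n$ is carried by a row of $s_{n-1}$, which is carried by a row of $s_{n-2}$, and so on. This gives $n$ successive configurations, of which the first is initial.

Conversely, let $r_0,\dots,r_{n-1}$ be successive rows of a common length, with $r_0$ initial. For $1\le i_0<\dots<i_d\le n$, define the word $W(i_0,\dots,i_d)$ recursively:

- component $u_{i_d}$ opens a session;
- components $u_{i_0},\dots,u_{i_d}$ write $r_0,\dots,r_d$, respectively, interleaved letter by letter in this order;
- the words $W(i_0,\dots,i_d,j)$ follow, for $j=i_d+1,\dots,n$;
- component $u_{i_d}$ closes its session.

Consider $W(1)W(2)\cdots W(n)$. Indices increase along the recursion, so the sessions of one component do not nest, and components write only during their own sessions. The session opened by $W(i_0,\dots,i_d)$ contains only copies of $r_d$. In particular, $W(i)$ gives condition 1 for $u_i$.

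The components first act in the order $u_1,\dots,u_n$. For $j>i_d$, the session opened by $W(i_0,\dots,i_d,j)$ lies inside the one opened by $W(i_0,\dots,i_d)$. Whenever $u_j$ writes $r_{d+1}$ in it, $u_{i_d}$ writes $r_d$ in alternation. It is therefore a child, and condition 2 holds for every pair. ∎

*Proof of Theorem 4.* The type has one marked state, with a controllable self-loop for each letter and for an extra event *reset*.

Take a deterministic automaton $D$ for $\mathcal L$ whose initial state has no incoming transitions. Add two unmarked states $w_u$ and $w_v$, and the following transitions.

- In the initial state, both resets are self-loops.
- From any other state of $D$, a reset of $u$ leads to $w_v$ and a reset of $v$ leads to $w_u$.
- In $w_v$, only resets are possible. A reset of $u$ is a self-loop, and a reset of $v$ leads to the initial state. The state $w_u$ is symmetric.

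The result is the requirement automaton of the template.

Suppose that the machine runs forever. From any state of any instance, let every component reset once. All requirement automata are then in their initial states, and a word from Lemma 8 leads to a marked state. Instances with fewer than two components are trivially nonblocking.

Conversely, apply the template to all pairs of $n$ components, and start all requirement automata in their initial states. Call the events of a component since its last reset, or since the start, its *history*. By induction on a run, the requirement automaton of a pair $u,v$ has two properties:

- in $w_v$ the history of $u$ is empty, and in $w_u$ the history of $v$ is empty;
- in a state of $D$, it is in the state that $D$ reaches on the interleaving of the two histories.

For the self-loops at the initial state, note that both histories are empty there, because that state has no incoming transitions in $D$.

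If a marked state is reached, the interleaving of all $n$ histories is therefore a word as in Lemma 8. If this is possible for every $n$, the machine runs forever. So all instances are nonblocking from all states exactly when the machine does not halt. ∎

*Proof of Corollary 2.* The vertices are the words over the letters above and an extra idle symbol. Two words are adjacent if they have equal length, at every position at least one of them is idle, and their other letters, read from left to right as events of $u$ and $v$, form a word of $\mathcal L$. This defines an undirected automatic graph without loops.

A clique of size $n$ merges into a word as in Lemma 8. Conversely, such a word splits into a clique of size $n$: for each component, replace the events of all others by the idle symbol. The cliques therefore have bounded size exactly when the machine halts. ∎
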